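\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\JS}{D_{\rm JS}}
\newcommand{\loc}{{\rm loc}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\ps}{p^{\star}}
\newcommand{\dd}{{\rm d}}
\newcommand{\law}{\stackrel{\mathscr L}{\to}}
\DeclareMathOperator{\Var}{Var}

\title{A Central Limit Theorem for GANs\\ with Large Discriminators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Generative Adversarial Network (GAN) is meant to find the parameter $\ts$ whose generator is closest to the data in Jensen-Shannon divergence. In a misspecified model, this requires the number $q$ of discriminator parameters to grow with the sample size $n$, and the discriminator then overfits. We determine the effect of this overfitting on the generator, for discriminators built on localized features of $[0,1]^d$. We prove a central limit theorem, with explicit bias and variance, which for $d\geq 4$ covers the whole range $n^{\delta}\leq q\leq n^{1-\delta}$. The classical $\sqrt n$ limit survives up to the threshold $q=n^{\min(3/4,\,d/(d+2))}$, and in general no further. For $d\geq 3$, this lies beyond the usual barrier $q=\sqrt n$, because of a cancellation that characterizes the Jensen-Shannon divergence. Finally, a jackknifed GAN estimates $\ts$ efficiently as soon as the target density has smoothness $\beta>d/4$, whereas no estimator converges at rate $\sqrt n$ when $\beta<d/4$.
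\end{abstract}

\section{Introduction}
Generative Adversarial Networks \citep{Go14} fit a simulator to data by training it against a classifier. The simulator, called the generator, turns noise into fake observations. The classifier, called the discriminator, tries to tell them from the real ones. The method needs no likelihood, and it is now used both to produce samples and to estimate the parameters of structural models. In either case, one must choose the size of the discriminator. A small one misses real differences between the two distributions, and a large one finds differences that are due to chance.

In mathematical terms, we observe an i.i.d.~sample $X_1,\dots,X_n$ with unknown density $\ps$ on $E\subset\R^d$. The generators are maps $G_\theta$, $\theta\in\Theta\subset\R^p$, and $p_\theta$ is the density of $G_\theta(Z)$, where $Z$ is the noise. We do not suppose that $\ps$ is one of the $p_\theta$. Given independent copies $Z_1,\dots,Z_n$ of $Z$, independent of the data, and discriminators $D_\alpha:E\to(0,1)$, $\alpha\in\R^q$, the GAN estimator $\hat\theta$ solves
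\begin{equation}\label{gan}
\inf_{\theta\in\Theta}\ \sup_{\alpha}\ \frac1n\sum_{i=1}^n\ln D_\alpha(X_i)+\frac1n\sum_{i=1}^n\ln\big(1-D_\alpha\circ G_\theta(Z_i)\big).
\end{equation}
Its intended target is the minimizer $\ts$ of the Jensen-Shannon divergence $\JS(\ps,p_\theta)$.

\citet{BCST} analyzed problem (\ref{gan}) in two steps. They showed that the excess divergence of $p_{\hat\theta}$ is ${\rm O}(\varepsilon^2+1/\sqrt n)$ when the optimal discriminators can be approximated within $\varepsilon$. They also proved that $\hat\theta$ is asymptotically normal around a parameter $\bar\theta$, which depends on the discriminator family. Both results keep $q$ fixed, whereas $\varepsilon\to0$ and $\bar\theta\to\ts$ in general require $q\to\infty$. This leaves open the question that joins the two steps: \emph{how large may the discriminator be if $\hat\theta$ is to obey a central limit theorem around $\ts$, and what happens beyond that size?}

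Later work has not, to our knowledge, answered it. \citet{SCZ} and \citet{Me24} extend the fixed-dimensional theory to other divergences and to multiple solutions. \citet{Pu24} prove an oracle inequality whose remainder contains $(p+q)\ln n/n$, so that it cannot give a parametric rate when $q$ grows. The closest work is that of \citet{KMP}, who allow nonparametric discriminators and obtain asymptotic normality under high-level conditions that make the training of the discriminator negligible. There is a good reason to expect such conditions to fail at $q=\sqrt n$. Overfitting raises the criterion by a quantity of order $q/n$, which then exceeds the sampling error $1/\sqrt n$. This is the familiar requirement that a nuisance function be estimated faster than $n^{-1/4}$ \citep{Ne94}, and two-step estimators do become biased at that point \citep{CJM}. For a target of smoothness $\beta$, it amounts to $\beta>d/2$.

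In the present article, we show that the original GAN passes this barrier, and we locate its true limit. Our main results are as follows.
\begin{enumerate}[$(i)$]
\item The estimator $\hat\theta$ remains asymptotically normal for $q$ up to $n^{1-\delta}$ when $d\geq4$. Overfitting adds a bias of order $q^2/n^2$, rather than $q/n$, and a variance of order $q^{1+2/d}/n^2$. We compute both (Theorem \ref{clt}). The classical limit holds for $q={\rm o}(n^{\min(3/4,\,d/(d+2))})$, and this is sharp (Corollary \ref{threshold}).
\item With as many fake as real observations, the Jensen-Shannon divergence is the only $f$-divergence for which the bias of order $q/n$ always vanishes. This bias also reappears if the second average in (\ref{gan}) is taken over a larger fake sample. Thus more simulation can slow down the rate of convergence (Theorem \ref{unique}).
\item A jackknifed GAN attains the semiparametric efficiency bound for $\ts$ for every $\beta>d/4$. Below $d/4$, the rate $\sqrt n$ is out of reach of any estimator (Theorems \ref{jack} and \ref{lower}).
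\end{enumerate}

Several ingredients have a history. The cancellation in $(ii)$ is the phenomenon of \citet{Wi38}, and the next term is a Bartlett correction \citep{La56,Co83}. \citet{NS04} found a related bias advantage for empirical likelihood. Extra variance from a degenerate U-statistic is known for many-moment and small-bandwidth estimators \citep{NW09,CCJ}. The exponent $d/4$ is classical for integral functionals \citep{BM95,Ro08}. Bias reduction by sample splitting goes back to \citet{Qu56}, and is used in high dimension by \citet{KL23}. The main technical step here is an expansion of the min-max criterion to all orders in $q/n$. It controls the derivatives in $\theta$, even though the fake observations move with $\theta$.

We pay for exact results with a specific setting. The dimensions $p$ and $d$ are fixed, the generators are smooth and invertible, and only the output layer of the discriminator is trained. Section \ref{AP} describes this setting and studies the stability of the best discriminator. Section \ref{SA} contains the central limit theorem, and Section \ref{OP} the results $(ii)$ and $(iii)$. The proofs of the lemmas are collected in Section \ref{TR}.

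\section{Approximation properties}\label{AP}
Throughout, $E=[0,1]^d$, and integrals are over $E$ with respect to the Lebesgue measure unless otherwise stated.

\medskip\noindent{\bf Assumptions} $(H_{\rm reg})$
\begin{enumerate}
\item[$(H_G)$] The set $\Theta$ is a closed ball and $Z$ is uniform on $E$. The map $(\theta,z)\mapsto G_\theta(z)$ is of class $C^\infty$ on $\Theta\times E$, and each $G_\theta$ is a diffeomorphism of $E$.
\item[$(H_p)$] The density $\ps$ is positive on $E$ and H\"older of order $\beta>0$.
\item[$(H_D)$] One has $D_\alpha=1/(1+e^{-f_\alpha})$, $\alpha\in\R^q$, where, for an integer $K$,
$$f_\alpha=\sum_{j\in\{1-N,\dots,K-1\}^d}\alpha_j\varphi_j,\qquad \varphi_j(x)=\prod_{i=1}^d\varphi(Kx_i-j_i).$$
The fixed function $\varphi:\R\to\R$ is of class $C^{d+3}$ and supported in $[0,N]$. Its integer translates sum to $1$ and reproduce the polynomials of degree less than $\beta$. The functions $\varphi(\cdot+j)$, $0\leq j<N$, are linearly independent on $[0,1]$.
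\end{enumerate}
Every smooth family of positive densities has generators satisfying $(H_G)$, namely the Knothe-Rosenblatt maps. Assumption $(H_D)$ holds for the cardinal B-splines of large enough degree. The weights $\alpha$ are neither bounded nor penalized. Note that $q=(K+N-1)^d\sim K^d$. The constants $c$, $C$, and those implied by ${\rm O}(\cdot)$ never depend on $K$, $\theta$, or the sample sizes.

To compare (\ref{gan}) with its variants \citep{NCT}, we allow $m\geq n$ fake observations and a general pair of losses $\ell=(a,b)$. We let
$$\hat L(\theta,\alpha)=\frac1n\sum_{i=1}^na(f_\alpha(X_i))+\frac1m\sum_{i=1}^mb(f_\alpha\circ G_\theta(Z_i)),\qquad L=\E\hat L,$$
$\hat V(\theta)=\sup_\alpha\hat L(\theta,\alpha)$, and $\bar V(\theta)=\sup_\alpha L(\theta,\alpha)$. The estimator $\hat\theta$ is any measurable minimizer of $\hat V$. The functions $a$ and $b$ are concave and of class $C^\infty$, with $a'>0>b'$ and $a''+b''<0$, and $-a'/b'$ takes every positive value. The \emph{logistic losses} are $a(u)=-\ln(1+e^{-u})$ and $b(u)=-\ln(1+e^u)$. Together with $m=n$, they give the \emph{original GAN} (\ref{gan}). The pairs $(u,-e^u)$ and $(-e^{-u},-e^u)$ correspond to the Kullback-Leibler and Hellinger divergences.

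Let $f^\star_\theta(x)$ be the maximizer of $\ps(x)a+p_\theta(x)b$, which is a smooth function of $p_\theta(x)/\ps(x)$. With unrestricted discriminators, the population criterion is
$$V(\theta)=\int\ps F(p_\theta/\ps),\qquad F(r)=\max_u\,[a(u)+rb(u)].$$
For the logistic losses, $V(\theta)=2\JS(\ps,p_\theta)-\ln4$, and the optimal discriminator is $D^\star_\theta=\ps/(\ps+p_\theta)$.

\medskip\noindent{\bf Assumption} $(H_1)$ The function $V$ has a unique minimizer $\ts$, which is interior to $\Theta$. The Hessian $H=\nabla^2V(\ts)$ and the Fisher information of $\{p_\theta\}$ at $\ts$ are positive definite.
\medskip

We view $\hat L$ as a perturbation of $L$, and measure the perturbation at the scale $1/K$ of the features. For a function $g$ on $\R^d$, or a pair of such functions, let
$$\|g\|=\max_{|\nu|\leq d+3}K^{-|\nu|}\|\partial^\nu g\|_\infty.$$
Let $\mathscr M$ be the space of continuous linear forms $\xi$ on pairs $g=(g_1,g_2)$ of $C^{d+3}$ functions with $\|g\|<\infty$, such that $\xi(g)$ depends only on the restriction of $g$ to $E$. Set
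$$\|\xi\|_*=\sup_{\|g\|\leq1}|\xi(g)|,\qquad\|\xi\|_\loc=K^d\max_j\sup_{\|g\|\leq1}|\xi(\varphi_jg)|.$$
These norms play the roles of the $L^1$ and $L^\infty$ norms of a density. Since $\sum_j\varphi_j=1$ on $E$, we have $\|\xi\|_*\leq C\|\xi\|_\loc$. We equip $\mathscr M$ with $\|\cdot\|_\loc$ and $\R^q$ with the maximum norm. Finally, for a weight $w>0$, let
$$\Gamma_w=\Big(K^d\int\varphi_i\varphi_jw\Big)_{i,j},\qquad k_w(x,y)=K^d\sum_{i,j}(\Gamma_w^{-1})_{ij}\varphi_i(x)\varphi_j(y).$$
Thus $k_w$ is the reproducing kernel of the space $\{f_\alpha\}$ in $L^2(w)$. We denote by $\Pi$ the orthogonal projection on this space for $w=1$. The properties of these objects are listed in Lemma \ref{kernel}.

\begin{theo}\label{stab}
Under Assumptions $(H_{\rm reg})$, there exists $c>0$ such that the following holds for all large $K$. For $\theta\in\Theta$ and $\|\xi\|_\loc<c$, the function $\alpha\mapsto L(\theta,\alpha)+\xi(\ell(f_\alpha))$ has a critical point $\alpha(\theta,\xi)$, with critical value $\Psi(\theta,\xi)$, such that:
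\begin{enumerate}[$(i)$]
\item The maps $\alpha$ and $\Psi$ are of class $C^\infty$. They are bounded uniformly in $K$, as are their derivatives of each order.
\item With $\bar f_\theta=f_{\alpha(\theta,0)}$, one has $\partial_\theta^i(\bar f_\theta-f_\theta^\star)={\rm O}(K^{-\beta})$ on $E$ and $\partial_\theta^i(\bar V-V)={\rm O}(K^{-2\beta})$ for each $i\geq0$. If $\beta>1$, then also $\nabla_x\partial^i_\theta(\bar f_\theta-f_\theta^\star)={\rm O}(K^{1-\beta})$ and $\nabla_x^2\bar f_\theta={\rm O}(K)$.
\item The symmetric forms $T_j=\frac1{j!}\partial_\xi^j\Psi(\theta,0)$, $j\geq1$, satisfy
\begin{equation}\label{multi}
|\partial_\theta^iT_j[\eta_1,\dots,\eta_j]|\leq C_{i,j}\|\eta_1\|_*\|\eta_2\|_\loc\cdots\|\eta_j\|_\loc.
\end{equation}
\end{enumerate}
\end{theo}
\begin{proof}
The critical points are the zeros of $\mathscr E=(\mathscr E_j)_j$, where
$$\mathscr E_j(\theta,\xi,\alpha)=K^d\int\big(\ps a'(f_\alpha)+p_\theta b'(f_\alpha)\big)\varphi_j+K^d\xi\big(\varphi_j\ell'(f_\alpha)\big).$$
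Since $\|f_\alpha\|\leq C|\alpha|_\infty$, each derivative of $\mathscr E$ is bounded on bounded sets, uniformly in $K$. Let $\alpha^0(\theta)$ be the vector of coefficients of $\Pi f_\theta^\star$. Each $\partial^i_\theta f^\star_\theta$ stays in a H\"older ball of order $\beta$. So, by Lemma \ref{kernel}, $\alpha^0$ has bounded derivatives and $\partial_\theta^i(\Pi f^\star_\theta-f^\star_\theta)={\rm O}(K^{-\beta})$. Because $\ps a'(f^\star_\theta)+p_\theta b'(f^\star_\theta)=0$, the function $\mathscr E^0(\theta)=\mathscr E(\theta,0,\alpha^0(\theta))$ and its derivatives are ${\rm O}(K^{-\beta})$.

Next, $\partial_\alpha\mathscr E(\theta,0,\alpha^0)=-\Gamma_w$ for a weight $w$ bounded away from $0$ and $\infty$. By Lemma \ref{kernel}, $\Gamma_w^{-1}$ is bounded for the maximum norm. Hence, for $c$ small and $K$ large, $\alpha\mapsto\alpha+\Gamma_w^{-1}\mathscr E(\theta,\xi,\alpha)$ is a $1/2$-contraction of a ball of fixed radius around $\alpha^0(\theta)$. Let $\alpha(\theta,\xi)$ be its fixed point. The inverse of $\partial_\alpha\mathscr E$ is bounded on this ball, so $(i)$ follows from the implicit function theorem and repeated differentiation of $\mathscr E=0$. By concavity, $\Psi(\theta,0)=\bar V(\theta)$.

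The mean value formula gives $\alpha(\theta,0)-\alpha^0(\theta)=\Gamma_{w'}^{-1}\mathscr E^0(\theta)$, for a weight $w'$ that is bounded below and has bounded derivatives in $\theta$. This difference and its derivatives are therefore ${\rm O}(K^{-\beta})$. With Lemma \ref{kernel}$(ii)$, this proves the claims on $\bar f_\theta$. By Taylor's formula at $f^\star_\theta$, $V-\bar V$ is the integral of $(\bar f_\theta-f^\star_\theta)^2$ times a function with bounded derivatives in $\theta$. This proves $(ii)$.

Finally, at a critical point, $\partial_\xi\Psi(\theta,\xi)[\eta_1]=\eta_1(\ell(f_{\alpha(\theta,\xi)}))$. Differentiating this identity and using $(i)$ yields $(iii)$.
\end{proof}

We will need the first four forms explicitly. From now on, let
$$w=-\ps a''(\bar f_\theta)-p_\theta b''(\bar f_\theta),\qquad k=k_w.$$
For a scalar function $g$, set $\xi_l(g)=\xi(g\,\ell^{(l)}(\bar f_\theta))$ and $\mu_l(g)=\int g\,(\ps a^{(l)}(\bar f_\theta)+p_\theta b^{(l)}(\bar f_\theta))$. The perturbed criterion at $\bar f_\theta+g$ has Taylor series $\sum_{l\geq0}(\mu_l+\xi_l)(g^l)/l!$, and $\mu_1$ vanishes on $\{f_\alpha\}$. Solving order by order, the critical point is $g(x)=\Delta(x)+\eta(k(x,\cdot))+{\rm O}(\|\xi\|_\loc^3)$, where
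$$\Delta(x)=\xi_1(k(x,\cdot)),\qquad\eta(\cdot)=\xi_2(\Delta\,\cdot)+\tfrac12\mu_3(\Delta^2\,\cdot).$$
Substituting, we obtain the values of the forms at $(\xi,\dots,\xi)$:
\begin{equation}\label{forms}
\begin{aligned}
T_1&=\xi(\ell(\bar f_\theta)),&T_3&=\tfrac12\xi_2(\Delta^2)+\tfrac16\mu_3(\Delta^3),\\
T_2&=\tfrac12(\xi_1\otimes\xi_1)(k),\qquad&T_4&=\tfrac16\xi_3(\Delta^3)+\tfrac1{24}\mu_4(\Delta^4)+\tfrac12(\eta\otimes\eta)(k).
\end{aligned}
\end{equation}

\section{Statistical analysis}\label{SA}
We now let $K$ and $m$ depend on $n$, and write
$$t=q/n,\qquad M=m/n.$$

\noindent{\bf Assumption} $(H_q)$ There exists $\delta\in(0,1)$ such that $n^\delta\leq q\leq n^{1-\delta}$ and $n\leq m\leq n^{1/\delta}$. In addition, either (a) $\beta>1$ and $q^{1/2+2/d}\leq n^{1-\delta}$, or (b) $M\geq K^4$.
\medskip

When $d\geq4$, condition (a) reduces to $\beta>1$. Condition (b) will serve in Subsection \ref{minimal}.

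\subsection{Expansion of the criterion}
The relevant perturbation is the empirical process
$$\hat\xi_\theta(g)=\frac1n\sum_{i=1}^ng_1(X_i)-\int g_1\ps+\frac1m\sum_{i=1}^mg_2(G_\theta(Z_i))-\int g_2p_\theta.$$
Indeed, $\hat L(\theta,\alpha)=L(\theta,\alpha)+\hat\xi_\theta(\ell(f_\alpha))$. This function is concave in $\alpha$, so that $\hat V(\theta)=\Psi(\theta,\hat\xi_\theta)$ whenever $\|\hat\xi_\theta\|_\loc<c$. Let
$$U_j(\theta)=T_j[\hat\xi_\theta,\dots,\hat\xi_\theta],\qquad J=\lceil16/\delta\rceil.$$
We write $U\prec u_n$ if $(\E|U|^r)^{1/r}={\rm O}(n^\nu u_n)$ for all $r\geq2$ and $\nu>0$.

Differentiating in $\theta$ moves the fake observations across features of width $1/K$. The next two lemmas show that this costs a factor $K$ in the fluctuations of $U_j$, but nothing in its mean.

\begin{lem}\label{fluct}
Under Assumptions $(H_{\rm reg})$ and $(H_q)$, for $i\in\{1,2\}$ and $1\leq j\leq J$,
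\begin{gather}
\sup_\theta\|\hat\xi_\theta\|_\loc\prec\sqrt t,\qquad\sup_\theta\|\partial^i_\theta\hat\xi_\theta\|_\loc\prec K^i\sqrt{t/M},\label{xi}\\
\sup_\theta|\partial_\theta^i(U_j-\E U_j)|\prec\big(1+K^i/\sqrt M\big)\,n^{-1/2}\,t^{(j-1)/2}.\label{Uj}
\end{gather}
\end{lem}

\begin{lem}\label{mean}
Under the same assumptions, $\sum_{j=1}^J\E U_j(\theta)=\sum_{l=1}^{J-1}t^lB_l(\theta)$. The functions $B_l$ depend on $n$ only through $K$ and $M$. They are bounded uniformly in $K$ and $M$, as are their derivatives of each order.
\end{lem}

Thus the generator is in effect trained on the penalized criterion
$$V_n=\bar V+\sum_{l=1}^{J-1}t^lB_l.$$

\begin{theo}\label{expansion}
Under Assumptions $(H_{\rm reg})$, $(H_1)$, and $(H_q)$, the function $V_n$ has a unique minimizer $\theta_n$ for $n$ large, and
\begin{align}
\theta_n-\ts&=-(H+{\rm o}(1))^{-1}\Big(\sum_{l=1}^{J-1}t^l\nabla B_l(\ts)+{\rm O}(K^{-2\beta})\Big),\label{det}\\
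\hat\theta-\theta_n&=-(H+{\rm o}_{\mathbb P}(1))^{-1}\Big(\sum_{j=1}^JS_j+{\rm O}_{\mathbb P}(n^{-2})\Big),\label{sto}
\end{align}
where $S_j=\nabla(U_j-\E U_j)(\theta_n)$.
\end{theo}
\begin{proof}
By Theorem \ref{stab} and Lemma \ref{mean}, $V_n\to V$ in $C^2(\Theta)$. By $(H_1)$, $\theta_n$ is therefore eventually unique and tends to $\ts$. Identity (\ref{det}) is the mean value formula for $\nabla V_n$.

By (\ref{xi}), with probability tending to one, $\|\partial^i_\theta\hat\xi_\theta\|_\loc\leq K^in^{-\delta/4}$ for all $\theta$ and $i\leq2$. On this event, Taylor's formula for $\Psi$ and its derivatives gives
$$\Big\|\hat V-V_n-\sum_{j=1}^J(U_j-\E U_j)\Big\|_{C^2(\Theta)}\leq CK^2n^{-\delta(J+1)/4}={\rm O}(n^{-2}).$$
We claim that each $U_j-\E U_j$ tends to $0$ in probability in $C^2(\Theta)$. For the function itself, this follows from (\ref{multi}) and (\ref{xi}). For its derivatives, it follows from (\ref{Uj}) in case (b) of $(H_q)$. In case (a) and for $j\geq2$, the right-hand side of (\ref{Uj}) is at most $CK^{2+d/2}/n\leq Cn^{-\delta}$. In case (a) and for $j=1$, Theorem \ref{stab}$(ii)$ shows that the first two derivatives of $U_1$ are averages of independent centered variables bounded by $CK$. They are thus $\prec K/\sqrt n\leq n^{-\delta/2}$, and the grid argument of Subsection \ref{pf-fluct} makes this uniform in $\theta$.

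Hence $\hat V\to V$ in $C^2(\Theta)$ and $\hat\theta\to\ts$, in probability. The mean value formula for $\nabla\hat V$ between $\theta_n$ and $\hat\theta$, together with $\nabla V_n(\theta_n)=0$, yields (\ref{sto}).
\end{proof}

\subsection{Asymptotic properties of $\hat\theta$}
The features enter the limit through four numbers. Let $\kappa(u,v)$ be the kernel of the orthogonal projection of $L^2(\R)$ on the closed span of the integer translates of $\varphi$. With double integrals taken over $(u,v)\in[0,1]\times\R$, set
\begin{gather*}
\tau_1=\iint\partial_1\kappa(u,v)^2,\qquad\tau_2=\iint\partial_1\kappa(u,v)\,\partial_1\kappa(v,u),\\
\tau_3=\iint\kappa(u,v)^3,\qquad\tau_4=\int_0^1\kappa(u,u)^2\dd u.
\end{gather*}
Clearly $\tau_1,\tau_4>0$. Since $\kappa(u+1,v+1)=\kappa(u,v)$, the Cauchy-Schwarz inequality gives $|\tau_2|\leq\tau_1$. Let $\lambda=\frac18+\frac1{12}\tau_3^d-\frac18\tau_4^d$ and
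\begin{equation}\label{B}
B(\theta)=\lambda\int\Big(\frac1{\ps}+\frac1{p_\theta}\Big)+\Big(\frac{\tau_4^d}4-4\lambda\Big)\int\frac1{\ps+p_\theta}.
\end{equation}

\begin{lem}\label{B12}
Let Assumptions $(H_{\rm reg})$ and $(H_q)$ hold.
\begin{enumerate}[$(i)$]
\item If $M\to M_0\in[1,\infty]$, then $B_1\to A$ in $C^1(\Theta)$, where
$$A(\theta)=\int\chi(p_\theta/\ps),\qquad\chi(r)=\tfrac12F''(r)\,r\,(r+1/M_0).$$
\item For the original GAN, $\nabla B_1={\rm O}(K^{-\beta}+1/q)$, and $B_2\to B$ in $C^1(\Theta)$.
\end{enumerate}
\end{lem}

It remains to define three covariance matrices, all computed at $\theta=\ts$. Let $v_\theta=(\partial_\theta G_\theta)\circ G_\theta^{-1}$ be the $d\times p$ matrix of velocities of a fake observation, and
\begin{gather*}
\Sigma_X=\Var\big[\nabla_\theta\ln D_\theta^\star(X_1)\big],\qquad\Sigma_Z=\Var\big[\nabla_\theta\ln(1-D^\star_\theta\circ G_\theta(Z_1))\big],\\
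\Sigma_D=\int D^\star_\theta\,(\tau_1+\tau_2D^\star_\theta)\,v_\theta^\top v_\theta.
\end{gather*}
Write $\dot p_\theta=\nabla_\theta p_\theta$. Under $(H_1)$, $u^\top\dot p_{\ts}$ is a nonzero function with integral $0$ for each $u\neq0$. Consequently, $u^\top\nabla_\theta\ln D_\theta^\star=-u^\top\dot p_\theta/(\ps+p_\theta)$ is not constant at $\ts$, and $v_{\ts}u$ is not identically zero. So $\Sigma_X$ and $\Sigma_D$ are positive definite. We can now state our main result.

\begin{theo}\label{clt}
Consider the original GAN. Under Assumptions $(H_{\rm reg})$, $(H_1)$, and $(H_q)$, one has
$$\Sigma_n^{-1/2}H(\hat\theta-\theta_n)\law\mathscr N(0,I_p),\qquad\Sigma_n=\frac{\Sigma_X+\Sigma_Z}n+\frac{q^{1+2/d}}{n^2}\,\Sigma_D,$$
where the deterministic sequence $\theta_n$ satisfies
\begin{equation}\label{bias}
\theta_n=\ts-\frac{q^2}{n^2}\big(H^{-1}\nabla B(\ts)+{\rm o}(1)\big)+{\rm O}\Big(q^{-2\beta/d}+\frac qn\,q^{-\beta/d}+\frac1n\Big).
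\end{equation}
\end{theo}

The two new terms have simple meanings. The bias comes from the implicit penalty $(q/n)^2B(\theta)$. The variance $\Sigma_D$ arises because the generator can slide its fake observations so as to match the accidental clusters of the real ones. It is the generator overfitting its own noise sample.

\begin{proof}
Formula (\ref{bias}) follows from (\ref{det}) and Lemma \ref{B12}$(ii)$. Since $M=1$, we are in case (a) of $(H_q)$. All the eigenvalues of $\Sigma_n$ are of order $s_n^2=1/n+K^{d+2}/n^2$. By (\ref{Uj}), $S_j\prec s_n\sqrt t$ for $j\geq3$. In view of (\ref{sto}), it is thus enough to prove that $\Sigma_n^{-1/2}(S_1+S_2)\law\mathscr N(0,I_p)$.

Let $W_i=(X_i,Z_i)$, and let $W=(X,Z)$ and $W'=(X',Z')$ be independent copies of $W_1$. Write $Y=G_\theta(Z)$ and $Y'=G_\theta(Z')$, and let $\bar D$ be the discriminator associated with $\bar f_\theta$. All functions and derivatives are evaluated at $\theta_n$, and their limits at $\ts$.

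\smallskip\noindent{\bf The linear term}. By (\ref{forms}), $S_1=n^{-1}\sum_i(\psi(W_i)-\E\psi(W))$, where
$$\psi(W)=\nabla_\theta\big[a(\bar f_\theta(X))+b(\bar f_\theta\circ G_\theta(Z))\big].$$
By Theorem \ref{stab}$(ii)$, $\psi$ converges uniformly to the same expression with $f^\star_\theta$ in place of $\bar f_\theta$. So $\psi$ is bounded and $\Var\psi(W)\to\Sigma_X+\Sigma_Z$.

\smallskip\noindent{\bf The quadratic term}. Let $\zeta_W=(1-\bar D(X))\delta_X-\bar D(Y)\delta_Y$ and $h(W,W')=\nabla_\theta[(\zeta_W\otimes\zeta_{W'})(k)]$. Let $\tilde h$ be the symmetric kernel $h$ centered in each variable. The law of $W$ does not depend on $\theta$, so (\ref{forms}) gives $\nabla U_2=(2n^2)^{-1}\sum_{i,j}\tilde h(W_i,W_j)$.

Let $\varrho$ be the distance between the sets $\{X,Y\}$ and $\{X',Y'\}$. By Theorem \ref{stab}$(ii)$ and Lemma \ref{kernel}$(i)$, only the derivatives that fall on the arguments of $k$ produce a factor $K$. More precisely,
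\begin{align*}
h(W,W')&=h_0(W,W')+h_0(W',W)+{\rm O}(K^de^{-cK\varrho}),\\
h_0(W,W')&=-\bar D(Y)v_\theta(Y)^\top\big[(1-\bar D(X'))\nabla_1k(Y,X')-\bar D(Y')\nabla_1k(Y,Y')\big].
\end{align*}
In particular, $|h|\leq CK^{d+1}e^{-cK\varrho}$. All densities being bounded, we obtain $\tilde h-h={\rm O}(K)$ and
\begin{equation}\label{hb}
\E\big[|\tilde h(W,W')|\,\big|\,W\big]\leq CK,\qquad\E|\tilde h(W,W')|^4\leq CK^{3d+4}.
\end{equation}
The terms $i=j$ contribute to $S_2$ a centered variable with standard deviation ${\rm O}(K^{d+1}n^{-3/2})={\rm O}(s_n\sqrt t)$. Hence
$$S_2=n^{-2}\sum_{i<j}\tilde h(W_i,W_j)+{\rm o}_{\mathbb P}(s_n).$$

Let us compute the variance of $\tilde h$. A product of two factors $\nabla_1k$ that involve different pairs among $X,Y,X',Y'$ has expectation ${\rm O}(K^2)$, and can be neglected. For the other products we use Lemma \ref{kernel}$(iii)$. The limit of $w$ is $w^\star=p_\theta D^\star_\theta$, which is also equal to $\ps(1-D^\star_\theta)^2+p_\theta D_\theta^{\star2}$. Therefore,
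\begin{align*}
K^{-d-2}\,\E\,h_0(W,W')h_0(W,W')^\top&\to\tau_1\int\frac{p_\theta D_\theta^{\star2}\,w^\star}{w^{\star2}}\,v_\theta^\top v_\theta=\tau_1\int D^\star_\theta\,v_\theta^\top v_\theta,\\
K^{-d-2}\,\E\,h_0(W,W')h_0(W',W)^\top&\to\tau_2\int\frac{p_\theta^2D_\theta^{\star4}}{w^{\star2}}\,v_\theta^\top v_\theta=\tau_2\int D^{\star2}_\theta\,v_\theta^\top v_\theta.
\end{align*}
We conclude that $\E\tilde h\tilde h^\top=2K^{d+2}(\Sigma_D+{\rm o}(1))$.

\smallskip\noindent{\bf Joint normality}. Fix a unit vector $u$, and apply technical Lemma \ref{ustat} to
$$\mathsf g=n^{-1}u^\top\Sigma_n^{-1/2}(\psi-\E\psi),\qquad\mathsf h=n^{-2}u^\top\Sigma_n^{-1/2}\tilde h.$$
We have just shown that $n\E\mathsf g^2+\binom n2\E\mathsf h^2\to1$. Moreover, $n\E\mathsf g^4={\rm O}(1/n)$. By (\ref{hb}), $n^3\E\mathsf h^4={\rm O}(t)$ and, using Schur's test, $n\|\mathsf h\|_{\rm op}={\rm O}(K^{-d/2})$. The lemma applies, and the Cram\'er-Wold device completes the proof.
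\end{proof}

\begin{cor}\label{threshold}
In the setting of Theorem \ref{clt}, suppose that $q^{-2\beta/d}={\rm o}(n^{-1/2})$. If
\begin{equation}\label{thr}
q={\rm o}\big(n^{\min(3/4,\ d/(d+2))}\big),
\end{equation}
then
$$\sqrt n\,(\hat\theta-\ts)\law\mathscr N\big(0,H^{-1}(\Sigma_X+\Sigma_Z)H^{-1}\big).$$
Conversely, this convergence implies $q={\rm o}(n^{d/(d+2)})$, and it implies (\ref{thr}) when $\nabla B(\ts)\neq0$.
\end{cor}
\begin{proof}
By Theorem \ref{clt} and the convergence of types theorem, the convergence holds if and only if $q^{1+2/d}/n\to0$ and $\sqrt n(\theta_n-\ts)\to0$. If $t={\rm o}(n^{-1/4})$, the latter follows from (\ref{bias}). If instead $t\geq cn^{-1/4}$ along a subsequence, the last term of (\ref{bias}) is ${\rm o}(t^2)$ there. Then $\sqrt n(\theta_n-\ts)\to0$ forces $\nabla B(\ts)=0$.
\end{proof}

A suitable $q$ exists as soon as $\beta>\max(1,d/3,(d+2)/4)$, that is, $\beta>d/3$ when $d\geq6$. The excess divergence $\JS(\ps,p_{\hat\theta})-\JS(\ps,p_{\ts})$ is then ${\rm O}_{\mathbb P}(1/n)$, although the criterion being minimized may be wrong by almost $n^{-1/4}$.

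\begin{rem}
The threshold is not caused by misspecification. Suppose that $\ps=p_{\ts}$, and let $\mathscr I$ be the Fisher information. Then $H=\mathscr I/2$ and $\Sigma_X=\Sigma_Z=\mathscr I/4$, so that the limit variance is $2\mathscr I^{-1}$. Besides, $\nabla B(\ts)$ is $\tau_4^d/16$ times the gradient of $\theta\mapsto\int1/p_\theta$, which has no reason to vanish.
\end{rem}

\section{Optimality properties}\label{OP}
\subsection{The role of the Jensen-Shannon divergence}
We now ask which adversarial criteria share the property of having no bias of order $q/n$. In the next statement, $\ts$ and $H$ refer to the divergence $V$ associated with the losses.

\begin{theo}\label{unique}
Let Assumptions $(H_{\rm reg})$, $(H_1)$, and $(H_q)$ hold, with $d\geq3$, $\beta>1$, and $m/n\to M_0\in[1,\infty]$. If $q/\sqrt n\to\infty$ and $q^{-2\beta/d}={\rm o}(q/n)$, then
$$\frac nq\,(\hat\theta-\ts)\to-H^{-1}\nabla A(\ts)\quad\mbox{in probability}.$$
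Moreover, $\nabla A(\ts)=0$ for all smooth targets and generator families satisfying $(H_G)$, $(H_p)$, and $(H_1)$ if and only if $F''(r)$ is proportional to $1/(r(r+1/M_0))$.
\end{theo}
\begin{proof}
By (\ref{det}) and Lemma \ref{B12}$(i)$, $(\theta_n-\ts)/t\to-H^{-1}\nabla A(\ts)$. Since $\beta>1$, the summands of $S_1$ are bounded, and $S_1={\rm O}_{\mathbb P}(n^{-1/2})={\rm o}_{\mathbb P}(t)$. For $j\geq2$, (\ref{Uj}) gives $S_j\prec tK^{1-d/2}$, so $S_j={\rm o}_{\mathbb P}(t)$. The first claim follows from (\ref{sto}).

The condition on $F''$ means that $\chi$ is constant, in which case $\nabla A=0$. Otherwise, pick $r_0$ with $\chi'(r_0)\neq0$. Choose smooth positive densities $\ps$ and $p_0$ such that $p_0=r_0\ps$ on a small ball where $\ps$ is not constant. Choose a smooth $g$ supported in this ball, with $\int g=0$ and $\int g/\ps\neq0$. Let $p_\theta=p_0+\theta g$ for $|\theta|$ small, with the Knothe-Rosenblatt generators. Then $V''>0$ and $V'(0)=F'(r_0)\int g=0$, so $(H_1)$ holds with $\ts=0$. But $A'(0)=\chi'(r_0)\int g/\ps\neq0$.
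\end{proof}

Thus, up to a positive factor and an additive constant, there is exactly one divergence without first-order bias for each ratio $M_0$. For $M_0=1$ it is the Jensen-Shannon divergence, for which $F''(r)=1/(r(r+1))$. For $M_0=\infty$ it is the Kullback-Leibler divergence $\int\ps\ln(\ps/p_\theta)$, that is, the target of maximum likelihood.

This has an unexpected consequence. Take $d\geq6$, a smooth target, and $q\sim n^{0.7}$. The original GAN converges at rate $n^{-1/2}$. If the second average in (\ref{gan}) is computed from $2n$ or $n^2$ fake observations instead of $n$, then, unless $\nabla A(\ts)$ happens to vanish, the error is of exact order $n^{-0.3}$.

\subsection{Efficiency under minimal smoothness}\label{minimal}
Since the implicit penalty is a polynomial in $q/n$, its effect can be removed by extrapolation. Take the logistic losses, $m=K^4n$, and a fixed integer $R$. After discarding a bounded number of observations, we may assume that $R!$ divides $n$. For $1\leq l\leq R$, split the real and the noise samples into $l$ blocks of equal size. Train one GAN on each pair of corresponding blocks, \emph{with the same discriminator family}, and let $\hat\theta^{(l)}$ be the average of the $l$ estimators. The jackknifed GAN is
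$$\tilde\theta=\sum_{l=1}^R(-1)^{l-1}\binom Rl\hat\theta^{(l)}.$$

\begin{theo}\label{jack}
Let Assumptions $(H_{\rm reg})$ and $(H_1)$ hold with $\beta>d/4$. Let $q\sim n^\gamma$, where $d/(4\beta)<\gamma<1$, and let $R>1/(2-2\gamma)$. Then
$$\sqrt n\,(\tilde\theta-\ts)=\frac1{\sqrt n}\sum_{i=1}^n\big(\phi(X_i)-\E\phi(X_1)\big)+{\rm o}_{\mathbb P}(1),\qquad\phi=\frac{H^{-1}\dot p_{\ts}}{\ps+p_{\ts}}.$$
In particular, $\sqrt n(\tilde\theta-\ts)\law\mathscr N(0,H^{-1}\Sigma_XH^{-1})$.
\end{theo}
\begin{proof}
All blocks satisfy case (b) of $(H_q)$, with the same $\delta$, $K$, and $M$. They therefore share the same functions $B_l$. For $0\leq u\leq u_0$, with $u_0$ a small constant, let $\theta(u)$ be the minimizer of $\bar V+\sum_lu^lB_l$. By $(H_1)$ and the implicit function theorem, $\theta(\cdot)$ is smooth, with derivatives bounded uniformly in $K$. The center $\theta_n$ of a block of size $n/l$ is $\theta(lt)$. A finite difference of order $R$ with step $t$ is ${\rm O}(t^R)$, and so
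$$\sum_{l=1}^R(-1)^{l-1}\binom Rl\theta(lt)=\theta(0)+{\rm O}(t^R)=\ts+{\rm O}(K^{-2\beta}+t^R)=\ts+{\rm o}(n^{-1/2}).$$

Now apply (\ref{sto}) to one block. By (\ref{Uj}), $S_j\prec\sqrt{t/n}$ for $j\geq2$. The part of $S_1$ due to the noise is ${\rm O}_{\mathbb P}(K/\sqrt m)={\rm o}_{\mathbb P}(n^{-1/2})$. By Theorem \ref{stab}$(ii)$, $\nabla_\theta a(\bar f_\theta)$ at the center converges uniformly to $-H\phi$. So the estimator of the block is $\theta(lt)$, plus the block average of $\phi(X_i)-\E\phi(X_1)$, plus ${\rm o}_{\mathbb P}(n^{-1/2})$. The result follows, because the weights sum to $1$.
\end{proof}

To see that this is the best possible result, write $\ts(\pi)$ for the Jensen-Shannon projection parameter of a density $\pi=\ps+g$. By $(H_1)$, it is well defined when $\|g\|_\infty$ is small. Let $\rho=\ps+p_{\ts}$. The gradient of $2\JS(\pi,p_\theta)$ in $\theta$ is $\int\dot p_\theta\ln(p_\theta/(\pi+p_\theta))$. Hence, as $\|g\|_\infty\to0$,
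\begin{equation}\label{vm}
(H+{\rm o}(1))\big(\ts(\ps+g)-\ts\big)=\int\frac{\dot p_{\ts}\,g}\rho-\frac12\int\frac{\dot p_{\ts}\,g^2}{\rho^2}+{\rm O}(\|g\|_\infty^3).
\end{equation}
The linear term shows that $\phi-\E\phi(X_1)$ is the efficient influence function of $\ts(\cdot)$ in the nonparametric model. Thus $\tilde\theta$ is efficient \citep[Section 25.3]{vdV}. The quadratic term shows that the exponent $d/4$ cannot be lowered, by the argument of \citet{BM95}.

\begin{theo}\label{lower}
Let Assumptions $(H_G)$, $(H_p)$, and $(H_1)$ hold for the logistic losses, with $\beta<d/4$. Let $\mathscr U$ be the set of densities in a small enough H\"older ball of order $\beta$ centered at $\ps$. There exists $c>0$ such that, for $n$ large, every estimator $\check\theta$ satisfies
$$\sup_{\pi\in\mathscr U}\mathbb P_\pi\Big(|\check\theta-\ts(\pi)|\geq c\,n^{-4\beta/(4\beta+d)}\Big)\geq\frac14.$$
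\end{theo}
\begin{proof}
Fix a unit vector $u$ and a cube $Q\subset E$ on which $u^\top\dot p_{\ts}$ is bounded below by a positive constant. Let $g_0\neq0$ be smooth, supported in $(0,1)^d$, with integral $0$. Set $g_\epsilon(x)=K^{-\beta}\sum_j\epsilon_jg_0(Kx-j)$, where the $\epsilon_j$ are independent random signs and the sum is over the cells of side $1/K$ contained in $Q$. If $g_0$ is small enough, then $\ps+g_\epsilon\in\mathscr U$.

For $g=g_\epsilon$, the linear term in (\ref{vm}) is centered, with standard deviation ${\rm O}(K^{-\beta-d/2})={\rm o}(K^{-2\beta})$. The quadratic term has norm at least $cK^{-2\beta}$. So $|\ts(\ps+g_\epsilon)-\ts|\geq cK^{-2\beta}$ with probability tending to one.

Let $r_j=K^{-2\beta}\int g_0(Kx-j)^2/\ps(x)\,\dd x={\rm O}(K^{-2\beta-d})$. Consider the average over $\epsilon$ of the laws of the sample under $\ps+g_\epsilon$. Its $\chi^2$ divergence from the law under $\ps$ is
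$$\E\Big(1+\sum_j\epsilon_jr_j\Big)^n-1\leq\exp\Big(\frac{n^2}2\sum_jr_j^2\Big)-1\leq\exp(Cn^2K^{-4\beta-d})-1.$$
This is at most $1/4$ for $K=\lceil C'n^{2/(4\beta+d)}\rceil$ with $C'$ large. The two error probabilities of any test between these laws then sum to at least $3/4$. It remains to apply this to the test that compares $|\check\theta-\ts|$ with $cK^{-2\beta}/2$.
\end{proof}

\section{Technical results}\label{TR}
\subsection{Proof of Lemma \ref{fluct}}\label{pf-fluct}
All the processes in the statement are Lipschitz in $\theta$, with a deterministic constant that is polynomial in $n$. The claimed bounds are at least a negative power of $n$. The relation $\prec$ is preserved by maxima over polynomially many variables with uniform moment bounds. So, using a fine grid of $\Theta$, it is enough to prove the bounds at a fixed $\theta$, with uniform constants.

Let $\|g\|\leq1$. The function $\varphi_jg$ is supported in a box of side $N/K$. Expand it in Fourier series on the concentric box of side $2N/K$, and multiply the series by a smooth cutoff that equals $1$ on the small box and is supported in the large one. This gives
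$$\varphi_jg=\sum_{\omega\in\mathbb Z^d}c_\omega\psi_{j,\omega},\qquad|c_\omega|\leq C(1+|\omega|)^{-d-3}.$$
The functions $\psi_{j,\omega}$ do not depend on $g$, and their derivatives of order $i$ are ${\rm O}(K^i(1+|\omega|)^i)$. The series converges in $C^2$.

For $i\leq2$, the variable $\partial^i_\theta[\psi_{j,\omega}\circ G_\theta(Z)]$ is ${\rm O}(K^i(1+|\omega|)^i)$, and it vanishes outside an event of probability ${\rm O}(K^{-d})$. Since $m\geq K^d$, Rosenthal's inequality shows that its centered average over the noise sample has $L^r$ norm at most $C_rK^i(1+|\omega|)^i(mK^d)^{-1/2}$. The same holds for the real sample, with $i=0$ and $n$ in place of $m$. Summing over $\omega$, multiplying by $K^d$, and taking the maximum over $j$ proves (\ref{xi}).

The derivative $\partial^i_\theta U_j$ is a sum of terms $U=(\partial_\theta^{i_0}T_j)[\partial_\theta^{i_1}\hat\xi_\theta,\dots,\partial_\theta^{i_j}\hat\xi_\theta]$ with $i_0+\dots+i_j=i$. Let $U^{(s)}$ be obtained from $U$ by replacing the $s$-th of the $n+m$ variables with an independent copy. Burkholder's inequality for the Doob martingale, followed by the inequalities of Minkowski and Jensen, gives
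$$\|U-\E U\|_{L^r}^2\leq C_r\sum_s\|U-U^{(s)}\|_{L^r}^2.$$
Replacing an $X_s$ changes $\hat\xi_\theta$ by ${\rm O}(1/n)$ in the norm $\|\cdot\|_*$, and does not change its derivatives. Replacing a $Z_s$ changes $\partial^l_\theta\hat\xi_\theta$ by ${\rm O}(K^l/m)$ in this norm. Change the arguments of $U$ one at a time. By (\ref{multi}), the symmetry of $T_j$, and (\ref{xi}),
$$U-U^{(s)}\prec\frac{1+K^i/\sqrt M}n\,t^{(j-1)/2}\qquad\mbox{or}\qquad U-U^{(s)}\prec\frac{K^i}m\,t^{(j-1)/2},$$
in the first and second case respectively. Summing the squares yields (\ref{Uj}).

\subsection{Proof of Lemma \ref{mean}}
We regard $\hat\xi_\theta$ as a random signed measure on two disjoint copies of $E$. Then $\E U_j$ is the integral of the continuous kernel $T_j[\delta_{x_1},\dots,\delta_{x_j}]$ against $\E\hat\xi_\theta^{\otimes j}$. By the moment-cumulant formula and independence,
\begin{equation}\label{cum}
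\E\hat\xi_\theta^{\otimes j}=\sum_{\mathscr P}n^{|\mathscr P|-j}\bigotimes_{P\in\mathscr P}\big(\mathsf c^X_{|P|}+M^{1-|P|}\mathsf c^Y_{|P|}\big).
\end{equation}
Here $\mathscr P$ ranges over the partitions of $\{1,\dots,j\}$ without singletons, and $\mathsf c^X_l$ and $\mathsf c_l^Y$ are the cumulant tensors of order $l$ of $\delta_{X_1}$ and $\delta_{G_\theta(Z_1)}$. Write $\mathsf m_l(\pi)=\int\delta_x^{\otimes l}\pi(x)\dd x$. Then $\mathsf c_l^X$ is $\mathsf m_l(\ps)$ plus a fixed linear combination of products of at least two tensors $\mathsf m_{l'}(\ps)$, whose orders sum to $l$. The same holds for $\mathsf c_l^Y$, with $p_\theta$.

The key observation is that, for every bounded function $\pi$,
\begin{equation}\label{rep}
\mathsf m_l(\pi)=K^{d(l-1)}\,\E[\eta_1\otimes\dots\otimes\eta_l],\qquad\prod_{i=1}^l\|\eta_i\|_\loc\leq C_l\|\pi\|_\infty,
\end{equation}
for suitable random $\eta_i\in\mathscr M$. To see this, draw a uniform point $x_Q$ in each of the $K^d$ cells $Q$ of side $1/K$, and independent signs $\epsilon_{Q,i}$. Let
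$$\eta_i=K^{-d}\sum_Q\epsilon_{Q,i}\delta_{x_Q}\quad(i<l),\qquad\eta_l=K^{-d}\sum_Q\pi(x_Q)\Big(\prod_{i<l}\epsilon_{Q,i}\Big)\delta_{x_Q}.$$
Averaging over the signs removes every term in which the $l$ cells are not all equal, which gives the identity. The bound holds because the support of each $\varphi_j$ meets a bounded number of cells.

By (\ref{rep}) and (\ref{multi}), the form $T_j$ applied to a product of $s$ tensors $\mathsf m_l$ of total order $j$ is ${\rm O}(q^{j-s})$. The same is true of its derivatives in $\theta$, since they fall either on $T_j$ or on the density $p_\theta$. Thus the partition $\mathscr P$ contributes to $\E U_j$ the factor $t^{j-|\mathscr P|}$ times a function of $(\theta,K,M)$ with bounded derivatives in $\theta$. Since $1\leq j-|\mathscr P|\leq J-1$, grouping the terms according to this exponent proves the lemma.

The argument has two further consequences, to be used below. First, replacing each cumulant tensor in (\ref{cum}) by its leading term $\mathsf m_l$ changes the functions $B_l$ and their derivatives by ${\rm O}(1/q)$. Second, changing the densities in these tensors by ${\rm o}(1)$ in the supremum norm changes the $B_l(\theta)$ by ${\rm o}(1)$.

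\subsection{Proof of Lemma \ref{B12}}
The functions $B_l$ are bounded in $C^2(\Theta)$, so that pointwise convergence implies convergence in $C^1(\Theta)$. We abbreviate $k(x,y)$ to $k_{xy}$.

\smallskip\noindent{\bf The first coefficient}. Only $j=2$ contributes to $B_1$. By (\ref{forms}),
\begin{equation}\label{B1}
B_1(\theta)=\frac1{2q}\int k_{xx}\big(\ps a'(\bar f_\theta)^2+M^{-1}p_\theta b'(\bar f_\theta)^2\big)\dd x+{\rm O}(1/q),
\end{equation}
where the remainder is also ${\rm O}(1/q)$ after differentiation. Let $r=p_\theta/\ps$. At the point $f^\star_\theta$, we have $a'=-rb'$ and $F''(r)=-b'^2/(a''+rb'')$. By Lemma \ref{kernel}$(iii)$,
$$B_1(\theta)\to\frac12\int\frac{a'^2+rb'^2/M_0}{-(a''+rb'')}=A(\theta).$$
This proves $(i)$.

For the original GAN, let $\rho=\ps+p_\theta$, so that $w=\rho\bar D(1-\bar D)$. The factor of $k_{xx}$ in (\ref{B1}) is
$$\ps(1-\bar D)^2+p_\theta\bar D^2=w+\rho\,(D^\star_\theta-\bar D)(1-2\bar D).$$
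Now $\int k_{xx}w(x)\dd x$ is the trace of a projection of rank $q$. It is therefore equal to $q$, \emph{whatever the value of $\theta$}. Furthermore, $k_{xx}$ and $\nabla_\theta k_{xx}$ are ${\rm O}(q)$, while $D^\star_\theta-\bar D$ and its gradient in $\theta$ are ${\rm O}(K^{-\beta})$. Hence $\nabla B_1={\rm O}(K^{-\beta}+1/q)$.

\smallskip\noindent{\bf The second coefficient}. The contributions to $B_2$ come from $j=3$ with one block, and from $j=4$ with two pairs. Up to ${\rm o}(1)$, we may use the tensors $\mathsf m_l$, with the densities $\rho\bar D$ and $\rho(1-\bar D)$ in place of $\ps$ and $p_\theta$. Let
$$\gamma_2=\bar D(1-\bar D),\qquad\gamma_3=\gamma_2(1-2\bar D),\qquad\gamma_4=\gamma_2(1-6\gamma_2)$$
be the Bernoulli cumulants. At $\bar f_\theta$, we have $a'=1-\bar D$, $b'=-\bar D$, and $a^{(l)}=b^{(l)}=-\gamma_l$ for $2\leq l\leq4$. So $\mu_l$ has density $-\rho\gamma_l$ for these $l$. Each block of a partition ties its arguments to a common point, which is integrated against the following density:
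$$\begin{array}{c|ccccc}
\mbox{block}&\xi_1\xi_1&\xi_1\xi_2,\ \xi_1\xi_3&\xi_2\xi_2&\xi_1\xi_1\xi_1&\xi_1\xi_1\xi_2\\\hline
\mbox{density}&\rho\gamma_2=w&0&\rho\gamma_2^2&\rho\gamma_3&-\rho\gamma_2^2
\end{array}$$
In particular, by the reproducing property, pairing $\Delta(x)$ with $\Delta(y)$ gives $k_{xy}$. Set
\begin{align*}
I_1&=\int\rho\gamma_2^2\,k_{xx}^2,&I_3&=\iint(\rho\gamma_3)(x)(\rho\gamma_3)(y)\,k_{xy}^3,\\
I_2&=\int\rho\gamma_4\,k_{xx}^2,&I_4&=\iint(\rho\gamma_3)(x)(\rho\gamma_3)(y)\,k_{xx}k_{xy}k_{yy}.
\end{align*}
By (\ref{forms}), the coefficient of $n^{-2}$ coming from $T_3$ is $-I_1/2-I_3/6$. The three terms of $T_4$ give $0$, $-I_2/8$, and $I_1/2+(I_4+2I_3)/8$. Therefore,
$$B_2(\theta)=q^{-2}\Big(-\frac{I_2}8+\frac{I_3}{12}+\frac{I_4}8\Big)+{\rm o}(1).$$
Let $u=D^\star_\theta(1-D^\star_\theta)$, and note that $\gamma_3^2=\gamma_2^2(1-4\gamma_2)$. By Lemma \ref{kernel}$(iii)$,
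$$B_2(\theta)\to\int\frac1{\rho u}\Big[\Big(\frac18+\frac{\tau_3^d}{12}\Big)(1-4u)-\frac{\tau_4^d}8(1-6u)\Big].$$
Since $1/(\rho u)=1/\ps+1/p_\theta$, this limit is (\ref{B}).

\subsection{Some technical lemmas}
The exponential decay in the first lemma is the classical property of inverses of band matrices \citep{De77}.

\begin{lem}\label{kernel}
Let Assumption $(H_D)$ hold, and let the weight $w$ lie between two positive constants. Write $k=k_w$.
\begin{enumerate}[$(i)$]
\item One has $|(\Gamma_w^{-1})_{ij}|\leq Ce^{-c|i-j|}$ and $|\nabla_1^lk(x,y)|\leq CK^{d+l}e^{-cK|x-y|}$ for $l\leq2$. If $w$ depends on $\theta$ with a bounded gradient, then $|\nabla_\theta k(x,y)|\leq CK^de^{-cK|x-y|}$.
\item For $g$ in a H\"older ball of order $\beta$, $\Pi g-g={\rm O}(K^{-\beta})$ on $E$. If $\beta>1$, then $\nabla(\Pi g-g)={\rm O}(K^{1-\beta})$ and $\nabla^2\Pi g={\rm O}(K)$.
\item Suppose that, as $K\to\infty$, $w\to w^\star$ on $E$ and $g\to g^\star$ on $E^2$, uniformly, with continuous limits. Let $\langle g\rangle_l=\int g^\star(x,x)w^\star(x)^{-l}\dd x$. Then
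\begin{gather*}
q^{-1}\int g(x,x)k_{xx}\to\langle g\rangle_1,\qquad q^{-2}\int g(x,x)k_{xx}^2\to\tau_4^d\langle g\rangle_2,\\
q^{-2}\iint g\,k_{xy}^3\to\tau_3^d\langle g\rangle_3,\qquad q^{-2}\iint g\,k_{xx}k_{xy}k_{yy}\to\langle g\rangle_3,\\
K^{-d-2}\iint g\,\nabla_1k(x,y)\nabla_1k(x,y)^\top\to\tau_1\langle g\rangle_2I_d,\\
K^{-d-2}\iint g\,\nabla_1k(x,y)\nabla_1k(y,x)^\top\to\tau_2\langle g\rangle_2I_d.
\end{gather*}
\end{enumerate}
\end{lem}
\begin{proof}
$(i)$ By linear independence on each cell, the spectrum of $\Gamma_w$ lies in a fixed interval $[c_0,C_0]$ with $c_0>0$. In the series
\begin{equation}\label{neumann}
\Gamma_w^{-1}=C_0^{-1}\sum_{l\geq0}(I-\Gamma_w/C_0)^l,
\end{equation}
the $l$-th power has spectral norm at most $(1-c_0/C_0)^l$, and its entry $(i,j)$ vanishes if $|i-j|_\infty>lN$. This gives the first bound, and the second follows. For the third, use $\partial_\theta\Gamma_w^{-1}=-\Gamma_w^{-1}(\partial_\theta\Gamma_w)\Gamma_w^{-1}$.

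$(ii)$ Fix $x$, and let $P$ be the Taylor polynomial of $g$ at $x$ of degree less than $\beta$. Then $\Pi g=P+\Pi(g-P)$ and $|g-P|(y)\leq C|y-x|^\beta$. The first two bounds follow from $(i)$. For the last one, take $P=g(x)$ and use that $g$ is Lipschitz.

$(iii)$ Let $\Gamma_\infty$ be the Gram matrix of all the integer translates of $\varphi^{\otimes d}$ in $L^2(\R^d)$, and let $x$ be interior to $E$. At bounded distance from the index $Kx$, the entries of $\Gamma_w$ differ by ${\rm o}(1)$ from those of $w^\star(x)\Gamma_\infty$. By (\ref{neumann}), the same holds for the inverses. Hence, for fixed $z\in\R^d$,
$$K^{-d}k(x,x+z/K)=\kappa^{\otimes d}(Kx,Kx+z)/w^\star(x)+{\rm o}(1),$$
and similarly for the first derivatives and for $k_{yy}$ at $y=x+z/K$. Make this change of variable in the double integrals. By $(i)$ and dominated convergence, we may replace $k$ by the above approximation and $g$ by $g^\star(x,x)$. What remains is the integral of a continuous function of $x$ times a periodic function of $Kx$. In the limit, the latter is replaced by its mean, which factorizes over the coordinates.

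Besides the definitions of the $\tau_i$, we need the following one-dimensional means, where double integrals are over $[0,1]\times\R$. First,
$$\iint\kappa^2=\int_0^1\kappa(u,u)\dd u=1,$$
because the second integral is a diagonal entry of the product of the Gram matrix and its inverse. Next, $\iint\kappa\,\partial_1\kappa=\frac12\int_0^1\frac{\dd}{\dd u}\kappa(u,u)\dd u=0$, which removes the off-diagonal entries in the last two limits. Finally, $u\mapsto\int_\R\kappa(u,v)\kappa(v,v)\dd v$ is a combination of the translates of $\varphi$ with equal coefficients, and is thus constant. Since $\int_\R\kappa(u,v)\dd u=1$, its mean is $1$. So $\iint\kappa(u,u)\kappa(u,v)\kappa(v,v)=1$.
\end{proof}

The last lemma adds a linear term to the martingale argument of \citet{Ha84}.

\begin{lem}\label{ustat}
Let $W_1,\dots,W_n$ be i.i.d. Let $\mathsf g$ be a centered function and $\mathsf h$ a symmetric kernel centered in each variable, both depending on $n$. Denote by $\|\mathsf h\|_{\rm op}$ the $L^2$ norm of the integral operator with kernel $\mathsf h$. Suppose that
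$$n\E\mathsf g^2+\tbinom n2\E\mathsf h^2\to1\qquad\mbox{and}\qquad n\E\mathsf g^4+n^3\E\mathsf h^4+n\|\mathsf h\|_{\rm op}\to0.$$
Then $\sum_i\mathsf g(W_i)+\sum_{i<j}\mathsf h(W_i,W_j)\law\mathscr N(0,1)$.
\end{lem}
\begin{proof}
The variables $Q_i=\mathsf g(W_i)+\sum_{j<i}\mathsf h(W_i,W_j)$ are martingale differences, and $\sum_i\E Q_i^4\leq C(n\E\mathsf g^4+n^3\E\mathsf h^4)\to0$. Let $\mathsf g_1(x)=\E\,\mathsf g(W_1)\mathsf h(W_1,x)$ and $\mathsf h_1(x,y)=\E\,\mathsf h(W_1,x)\mathsf h(W_1,y)$. The sum of the conditional variances of the $Q_i$ is
$$n\E\mathsf g^2+2\sum_j(n-j)\mathsf g_1(W_j)+\sum_{j,l}(n-\max(j,l))\,\mathsf h_1(W_j,W_l).$$
Its mean tends to $1$. Since $\mathsf h_1$ is centered in each variable, its variance is at most
$$C\big(n^3\|\mathsf h\|_{\rm op}^2\E\mathsf g^2+n^4\|\mathsf h\|_{\rm op}^2\E\mathsf h^2+n^3\E\mathsf h^4\big),$$
which tends to $0$. So the Lyapunov condition holds and the conditional variances sum to $1+{\rm o}_{\mathbb P}(1)$. The martingale central limit theorem \citep[Corollary 3.1]{HH80} gives the result.
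\end{proof}

\begin{thebibliography}{99}
\bibitem[Biau et~al.(2020)]{BCST}
G.~Biau, B.~Cadre, M.~Sangnier, and U.~Tanielian. Some theoretical properties of GANs. \emph{The Annals of Statistics}, 48:1539--1566, 2020. arXiv:1803.07819.

\bibitem[Birg\'e and Massart(1995)]{BM95}
L.~Birg\'e and P.~Massart. Estimation of integral functionals of a density. \emph{The Annals of Statistics}, 23:11--29, 1995.

\bibitem[Cattaneo et~al.(2014)]{CCJ}
M.D. Cattaneo, R.K. Crump, and M.~Jansson. Small bandwidth asymptotics for density-weighted average derivatives. \emph{Econometric Theory}, 30:176--200, 2014.

\bibitem[Cattaneo et~al.(2019)]{CJM}
M.D. Cattaneo, M.~Jansson, and X.~Ma. Two-step estimation and inference with possibly many included covariates. \emph{The Review of Economic Studies}, 86:1095--1122, 2019.

\bibitem[Cordeiro(1983)]{Co83}
G.M. Cordeiro. Improved likelihood ratio statistics for generalized linear models. \emph{Journal of the Royal Statistical Society, Series B}, 45:404--413, 1983.

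\bibitem[Demko(1977)]{De77}
S.~Demko. Inverses of band matrices and local convergence of spline projections. \emph{SIAM Journal on Numerical Analysis}, 14:616--619, 1977.

\bibitem[Goodfellow et~al.(2014)]{Go14}
I.J. Goodfellow, J.~Pouget-Abadie, M.~Mirza, B.~Xu, D.~Warde-Farley, S.~Ozair, A.~Courville, and Y.~Bengio. Generative adversarial nets. In \emph{Advances in Neural Information Processing Systems 27}, pages 2672--2680, 2014.

\bibitem[Hall(1984)]{Ha84}
P.~Hall. Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{Journal of Multivariate Analysis}, 14:1--16, 1984.

\bibitem[Hall and Heyde(1980)]{HH80}
P.~Hall and C.C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, New York, 1980.

\bibitem[Kaji et~al.(2023)]{KMP}
T.~Kaji, E.~Manresa, and G.~Pouliot. An adversarial approach to structural estimation. \emph{Econometrica}, 91:2041--2063, 2023.

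\bibitem[Koltchinskii and Li(2023)]{KL23}
V.~Koltchinskii and M.~Li. \emph{Functional estimation in high-dimensional and infinite-dimensional models}. Preprint, 2023.

\bibitem[Lawley(1956)]{La56}
D.N. Lawley. A general method for approximating to the distribution of likelihood ratio criteria. \emph{Biometrika}, 43:295--303, 1956.

\bibitem[Meitz(2024)]{Me24}
M.~Meitz. Statistical inference for generative adversarial networks and other minimax problems. \emph{Scandinavian Journal of Statistics}, 51, 2024.

\bibitem[Newey(1994)]{Ne94}
W.K. Newey. The asymptotic variance of semiparametric estimators. \emph{Econometrica}, 62:1349--1382, 1994.

\bibitem[Newey and Smith(2004)]{NS04}
W.K. Newey and R.J. Smith. Higher order properties of GMM and generalized empirical likelihood estimators. \emph{Econometrica}, 72:219--255, 2004.

\bibitem[Newey and Windmeijer(2009)]{NW09}
W.K. Newey and F.~Windmeijer. Generalized method of moments with many weak moment conditions. \emph{Econometrica}, 77:687--719, 2009.

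\bibitem[Nowozin et~al.(2016)]{NCT}
S.~Nowozin, B.~Cseke, and R.~Tomioka. f-GAN: Training generative neural samplers using variational divergence minimization. In \emph{Advances in Neural Information Processing Systems 29}, pages 271--279, 2016.

\bibitem[Puchkin et~al.(2024)]{Pu24}
N.~Puchkin, S.~Samsonov, D.~Belomestny, E.~Moulines, and A.~Naumov. Rates of convergence for density estimation with generative adversarial networks. \emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2102.00199.

\bibitem[Quenouille(1956)]{Qu56}
M.H. Quenouille. Notes on bias in estimation. \emph{Biometrika}, 43:353--360, 1956.

\bibitem[Robins et~al.(2008)]{Ro08}
J.~Robins, L.~Li, E.~Tchetgen, and A.~van~der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, pages 335--421. Institute of Mathematical Statistics, 2008.

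\bibitem[Shen et~al.(2022)]{SCZ}
X.~Shen, K.~Chen, and T.~Zhang. \emph{Asymptotic statistical analysis of $f$-divergence GAN}. arXiv:2209.06853, 2022.

\bibitem[van~der Vaart(1998)]{vdV}
A.W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, Cambridge, 1998.

\bibitem[Wilks(1938)]{Wi38}
S.S. Wilks. The large-sample distribution of the likelihood ratio for testing composite hypotheses. \emph{The Annals of Mathematical Statistics}, 9:60--62, 1938.
\end{thebibliography}
\end{document}
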